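# A Three-Cycle Proof of the Normal Limit Theorem for Discrete Cosine Transform Hashing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discrete Cosine Transform (DCT) hashing is justified by a limit theorem of Kafai, Eshghi, and Bhanu. Two fixed vectors in $\mathbb R^N$, each with sum zero and norm $\sqrt N$, are repeated to length $U$, shuffled by the same uniform random permutation, and transformed. As $U\to\infty$, any fixed number of coefficient pairs, the first pair excluded, converge to independent bivariate normal variables whose correlation is the cosine of the inputs. The original proof uses eleven lemmas and Hoeffding's combinatorial central limit theorem. We prove the full statement with one short lemma and without assuming any central limit theorem. The argument follows Stein's approach, but rotates three entries of the permutation instead of swapping two. The random term that a swap leaves to be estimated then cancels exactly.**

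***Index Terms*—Characteristic function, combinatorial central limit theorem, Discrete Cosine Transform (DCT) hashing, random permutation, Stein's method.**

## I. INTRODUCTION

Random projection is a standard tool for similarity search in large collections of images. Multiplying two unit vectors by a matrix of independent standard normal entries gives independent normal pairs whose correlation is the cosine of the vectors. The positions of the extreme coordinates can therefore serve as locality-sensitive hashes [1], [2]. However, a dense projection from dimension $N$ to dimension $U$ costs $UN$ multiplications.

DCT hashing lowers the cost to $O(U\log U)$ by repeating the input, permuting it at random, and applying the DCT. Kafai *et al.* [1] use it for face retrieval. Their Theorem 1 says that, for fixed zero-sum inputs of norm $\sqrt N$, any fixed number of coefficients other than the first behave in the limit like those of a normal projection. The probabilistic core of their proof is a citation of Hoeffding's theorem [3].

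We give a direct proof of this theorem, including its probabilistic core. It consists of one change of variables, one Taylor expansion, and one integration. The only outside results used are the orthogonality of the DCT matrix and Lévy's continuity theorem.

Section II reviews earlier proofs and lists the contributions. Section III contains the theorem and its complete proof. Section IV compares the proof with the alternatives, and Section V concludes. The Appendix gives an extension that the main proof does not use. Table I collects the principal symbols.

**TABLE I. DEFINITION OF SYMBOLS**

| Symbol | Definition |
|---|---|
| $N$, $U$ | input length and transform length |
| $Q,S$ and $A,B$ | input vectors and their repetitions |
| $\rho$ | cosine of $Q$ and $S$ |
| $D$ | DCT matrix |
| $\Pi$ | uniform random permutation of $1,\dots,U$ |
| $k$ | number of observed coefficient pairs |
| $i$ | imaginary unit |

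## II. RELATED WORK AND OUR CONTRIBUTIONS

### A. Related Work

The theorem reduces to the asymptotic normality of a sum $W=\sum_u C(u,\Pi(u))$ for a suitable matrix $C$. This reduction is due to Kafai *et al.* [1, eq. (30)], and we keep it. Three families of methods for such sums are relevant here: moments, approximation by independent variables, and Stein's method.

Wald and Wolfowitz [4] use moments to treat matrices of rank one, and Hoeffding [3] extends the method to general matrices. Motoo [5] proves normality under a Lindeberg condition. Hájek [6] shows that, in the rank-one case, $W$ is close in mean square to a sum of independent variables.

Stein's method began with this problem. As Chen and Poly [7, Sec. 2.1] recount, Stein used exchangeable pairs to show that the characteristic function of the standardized sum satisfies $\varphi'(s)\approx-s\varphi(s)$. The use of this equation for dependent sums is also associated with Tikhomirov [8]. Ho and Chen [9] and Bolthausen [10] obtain error bounds for $W$. Chen and Röllin [11, Sec. 4.1] identify a random transposition as the basis of both constructions. Goldstein [12] builds a zero-bias coupling from a transposition.

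Two arguments are closest to ours. Barbour and Janson [13, Theorem 2.1] apply a transposition, expand by Taylor's theorem, and remove the leading term using zero row sums. Roos [14, Sec. 3] uses transpositions to derive a differential identity for $\varphi$ and then integrates it. Our change of variables, expansion, and integration follow this established plan. Both arguments need a second stage to control a random coefficient in the expansion, and this is the stage that we remove.

### B. Contributions

1) We show that, for a matrix with zero row and column sums, using a three-cycle makes the first-order coefficient the same constant for every permutation. This is identity (6) below. We are not aware of an earlier use of it.

2) We deduce Theorem 1 of [1] in full. The observed indices may depend on $U$, and $\rho=\pm1$ needs no separate treatment. The proof also gives an explicit $O(U^{-1/2})$ error for the joint characteristic function at each fixed point.

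## III. TECHNICAL APPROACH

We first fix the notation. We then state the theorem and derive it from a single lemma, whose proof follows.

### A. Definitions

- $Q,S\in\mathbb R^N$ are fixed. Each has sum zero and norm $\sqrt N$, and $\rho=Q^TS/N$.
- $U>N$ and $d=\lfloor U/N\rfloor$. The vector $A\in\mathbb R^U$ consists of $d$ copies of $Q$ followed by zeros, and $B$ is formed from $S$ in the same way. Thus $A$ and $B$ have sum zero, $\|A\|^2=\|B\|^2=dN$, and $A^TB=\rho\,dN$.
- $D$ is the $U\times U$ matrix with $D(1,u)=1/\sqrt U$ and
$$D(\kappa,u)=\sqrt{\frac2U}\cos\frac{\pi(2u-1)(\kappa-1)}{2U},\qquad 2\le\kappa\le U.$$
It is orthogonal [15]. Since its first row is constant, every other row has sum zero.
- $k$ is fixed, and $\kappa_1,\dots,\kappa_k$ are distinct elements of $\{2,\dots,U\}$, which may depend on $U$.
- $\Pi$ is a uniform random permutation of $1,\dots,U$. The observed DCT coefficients are
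$$X_j=\sum_{u}D(\kappa_j,u)A(\Pi(u)),\qquad Y_j=\sum_{u}D(\kappa_j,u)B(\Pi(u)).$$
- In all sums, $j$ runs over $1,\dots,k$, and $u,v,w$ run independently over $1,\dots,U$.

We use Lévy's continuity theorem in the following form [16, Sec. 29]. If the characteristic functions of random vectors in $\mathbb R^m$ converge pointwise to that of a random vector $Z$, then the vectors converge in distribution to $Z$.

### B. The Limit Theorem

**Theorem 1 (Kafai *et al.* [1]):** Under the definitions above, as $U\to\infty$, the pairs $(X_1,Y_1),\dots,(X_k,Y_k)$ converge jointly in distribution to $k$ independent bivariate normal variables, each with

$$\mu=\begin{pmatrix}0\\0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$

*Proof:* Fix $x,y\in\mathbb R^k$, and let

$$W=\sum_j(x_jX_j+y_jY_j),\qquad q=\sum_j(x_j^2+2\rho x_jy_j+y_j^2).$$

The claimed limit has characteristic function $e^{-q/2}$ at $(x,y)$, so it suffices to show that $E[e^{iW}]\to e^{-q/2}$. We have $W=\sum_uC(u,\Pi(u))$, where

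$$C(u,v)=\sum_jD(\kappa_j,u)\bigl(x_jA(v)+y_jB(v)\bigr).\tag{1}$$

The rows of $C$ sum to zero because $A$ and $B$ do. Its columns sum to zero because the selected rows of $D$ do. The entries of $A$ and $B$ are at most $\sqrt N$ in absolute value, so $|C(u,v)|\le L/\sqrt U$ with $L=\sqrt{2N}\sum_j(|x_j|+|y_j|)$. Since the rows of $D$ are orthonormal,

$$\sigma^2:=\frac1U\sum_{u,v}C(u,v)^2=\frac1U\sum_j\|x_jA+y_jB\|^2=\frac{dN}{U}\,q.\tag{2}$$

In particular, $0\le q-\sigma^2\le qN/U$. Lemma 1 with $\varepsilon=L/\sqrt U$ now gives

$$\bigl|E[e^{iW}]-e^{-q/2}\bigr|\le\frac{6(L+L^3)}{\sqrt U}+\frac{qN}{2U},\tag{3}$$

which tends to zero. ■

### C. The Three-Cycle Lemma

**Lemma 1:** Let $C$ be a real $U\times U$ matrix with zero row and column sums and with $|C(u,v)|\le\varepsilon$ for all $u,v$. Let $W=\sum_uC(u,\Pi(u))$ and $\sigma^2=\frac1U\sum_{u,v}C(u,v)^2$. Then

$$\bigl|E[e^{iW}]-e^{-\sigma^2/2}\bigr|\le6\varepsilon+6U\varepsilon^3.\tag{4}$$

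*Proof:* Write $a_{uv}=C(u,\Pi(v))$, so that $W=\sum_ua_{uu}$. The matrix $(a_{uv})$ is $C$ with its columns reordered. It therefore has zero row and column sums, and $\sum_{u,v}a_{uv}^2=U\sigma^2$. For every triple $(u,v,w)$, distinct or not, let

$$\Delta_{uvw}=a_{uv}+a_{vw}+a_{wu}-a_{uu}-a_{vv}-a_{ww}.\tag{5}$$

Each term of (5) after the first lacks the index $u$ or the index $v$, and $a_{uv}$ sums to zero over either index. Hence, for every value of $\Pi$,

$$\sum_{u,v,w}a_{uv}=0,\qquad\sum_{u,v,w}a_{uv}\Delta_{uvw}=\sum_{u,v,w}a_{uv}^2=U^2\sigma^2.\tag{6}$$

For real $s$, let $T(s)=U^{-2}\sum_{u,v,w}a_{uv}e^{is\Delta_{uvw}}$. Since $|e^{it}-1-it|\le t^2/2$ for real $t$, and $|\Delta_{uvw}|\le6\varepsilon$, eq. (6) gives

$$|T(s)-is\sigma^2|\le18U\varepsilon^3s^2.\tag{7}$$

Now suppose that $u,v,w$ are distinct, and let $\tau$ be the cycle $u\mapsto v\mapsto w\mapsto u$. Replacing $\Pi$ by $\Pi\circ\tau$ turns $a_{uu}$ into $a_{uv}$ and $W$ into $W+\Delta_{uvw}$. As $\Pi\circ\tau$ is also uniform,

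$$E\bigl[a_{uu}e^{isW}\bigr]=E\bigl[a_{uv}e^{is\Delta_{uvw}}e^{isW}\bigr].\tag{8}$$

Fewer than $3U^2$ triples have a repeated index, and for each of them the two sides of (8) differ by at most $2\varepsilon$. Summing over all triples and dividing by $U^2$, we get

$$\bigl|E[We^{isW}]-E[T(s)e^{isW}]\bigr|\le6\varepsilon.\tag{9}$$

Let $\varphi(s)=E[e^{isW}]$. This is a finite sum, so $\varphi'(s)=iE[We^{isW}]$. By (7) and (9),

$$|\varphi'(s)+s\sigma^2\varphi(s)|\le6\varepsilon+18U\varepsilon^3s^2.\tag{10}$$

Finally, integrating the derivative of $e^{-\sigma^2(1-s^2)/2}\varphi(s)$ gives

$$\varphi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-s^2)/2}\bigl(\varphi'(s)+s\sigma^2\varphi(s)\bigr)\,ds.\tag{11}$$

The exponential factor is at most $1$, so (10) yields (4). ■

## IV. COMPARISON WITH OTHER PROOFS

Table II lists what each method needs after the reduction (1). Several of the cited papers prove more than a limit theorem, such as Berry–Esseen bounds. We count only the steps needed to reach a normal limit.

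**TABLE II. MAIN STEPS NEEDED FOR A NORMAL LIMIT**

| Method | Main steps |
|---|---|
| Moments [3], [4] | expansion of every moment over coincidence patterns of indices; an estimate for each pattern; the moment convergence theorem |
| Independent approximation [6] | a coupling with independent variables; a mean-square bound on the difference; the central limit theorem for triangular arrays |
| Zero bias [12] | a transposition; construction of a reweighted pair of permutations close to $\Pi$; Stein's equation |
| Transposition [11], [13], [14] | change of variables; expansion; a second argument for a random coefficient; a differential equation |
| Three-cycle (this paper) | change of variables; expansion; a differential equation |

### A. Comparison with the Original Proof

The proof in [1] computes the means and covariances of the coefficients and verifies Hoeffding's condition. That condition is a ratio, so its denominator must be bounded below, and degenerate linear combinations must be treated separately. Lemma 1 never divides by $\sigma$, so these steps disappear. The limiting means, covariances, and independence are all read from $e^{-q/2}$. Hoeffding's moment argument is replaced by (5)–(11).

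### B. Comparison with Transposition-Based Proofs

Swapping positions $u$ and $v$ changes $W$ by $\delta_{uv}=a_{uv}+a_{vu}-a_{uu}-a_{vv}$. Two of these terms contain both indices, and the analogue of (6) is

$$\frac1U\sum_{u,v}a_{uv}\delta_{uv}=\sigma^2+\frac1U\sum_{u,v}a_{uv}a_{vu}.\tag{12}$$

The last term depends on $\Pi$ and need not be small for every permutation. For example, it equals $\sigma^2$ when $C$ is symmetric and $\Pi$ is the identity. A further probabilistic estimate is therefore required.

Barbour and Janson control their corresponding term with a second coupling [13, eqs. (2.17)–(2.23)]. Roos splits a sum over four indices into cases and applies further transpositions [14, Lemma 3.1]. The general bounds of Chen and Röllin call for the variance of a conditional expectation or for an additional coupled variable [11, Corollaries 2.2 and 2.3].

The three-cycle replaces $a_{vu}$ by $a_{vw}+a_{wu}-a_{ww}$. None of these terms contains both $u$ and $v$, so all three cancel. The only cost is the count of triples with a repeated index.

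### C. Comparison with Independent Approximation

Hájek's method [6] has two parts. It first removes the dependence through a coupling and a second-moment estimate. It then invokes the central limit theorem for independent arrays, which has its own expansion argument. Lemma 1 performs one such expansion directly on the permutation sum. It uses no randomness beyond $\Pi$, and all of its error terms are bounded pointwise.

## V. CONCLUSIONS

We proved the normal limit theorem of [1] from the invariance of a uniform permutation under three-cycles. The proof uses only three properties of the selected DCT rows: they are orthonormal, they sum to zero, and their entries are uniformly $O(U^{-1/2})$. It therefore applies to any rows with these properties, such as the nonconstant rows of a normalized Walsh–Hadamard matrix. As in [1], the inputs and the number $k$ are fixed. The theorem does not describe the joint law of all $U$ coefficients that the hash function sorts.

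## APPENDIX

The same identity handles matrices whose entries are not uniformly small. This extension is not needed for Theorem 1.

**Theorem 2:** Let $C$ be a real $U\times U$ matrix with zero row and column sums, and define $W$ and $\sigma\ge0$ as in Lemma 1. Let $g(t)=\min(t^2,|t|^3)$ and $\Lambda=\frac1U\sum_{u,v}g(C(u,v))$. Then

$$\bigl|E[e^{iW}]-e^{-\sigma^2/2}\bigr|\le\frac{6\sigma}{\sqrt U}+54\Lambda.\tag{13}$$

*Proof:* Only the estimates (7) and (9) change. For fixed $u$ and $v$, equal or not, $a_{uv}$ is a uniformly chosen entry of row $u$ of $C$.

Let $0\le s\le1$, and let $m$ be the largest absolute value of the six entries in (5). Since $|e^{it}-1-it|\le\min(2|t|,t^2/2)$,

$$|a_{uv}|\,\bigl|e^{is\Delta_{uvw}}-1-is\Delta_{uvw}\bigr|\le18s\,g(m).$$

Bound $g(m)$ by the sum of $g$ over the six entries. Each of these six terms, summed over all triples, has expectation $U^2\Lambda$. Thus (6) gives $E|T(s)-is\sigma^2|\le108s\Lambda$ in place of (7).

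For each $u$, fewer than $3U$ triples $(u,v,w)$ have a repeated index. For each of them, the two sides of (8) differ by at most $\frac2U\sum_{z=1}^U|C(u,z)|$. The bound in (9) can therefore be replaced by $6U^{-2}\sum_{u,v}|C(u,v)|$, which is at most $6\sigma/\sqrt U$ by the Cauchy–Schwarz inequality. Inserting both estimates in (11) proves (13). ■

Now consider a sequence of such matrices with $U\to\infty$ and $\sigma=1$. Suppose that $\lambda(\eta):=\frac1U\sum_{|C(u,v)|>\eta}C(u,v)^2\to0$ for every $\eta>0$. Since $\Lambda\le\eta+\lambda(\eta)$, we have $\Lambda\to0$. Applying (13) to $tC$ for each real $t$, and using $g(tc)\le\max(t^2,|t|^3)g(c)$, shows that $W$ converges in distribution to $\mathcal N(0,1)$. This recovers Motoo's form [5] of the combinatorial central limit theorem.

## REFERENCES

[1] M. Kafai, K. Eshghi, and B. Bhanu, "Discrete cosine transform locality-sensitive hashes for face retrieval," *IEEE Trans. Multimedia*, 2014, doi:10.1109/TMM.2014.2305633.

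[2] K. Eshghi and S. Rajaram, "Locality sensitive hash functions based on concomitant rank order statistics," in *Proc. KDD*, 2008, pp. 221–229.

[3] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, no. 4, pp. 558–566, 1951.

[4] A. Wald and J. Wolfowitz, "Statistical tests based on permutations of the observations," *Ann. Math. Statist.*, vol. 15, no. 4, pp. 358–372, 1944.

[5] M. Motoo, "On the Hoeffding's combinatorial central limit theorem," *Ann. Inst. Statist. Math.*, vol. 8, pp. 145–154, 1957.

[6] J. Hájek, "Some extensions of the Wald–Wolfowitz–Noether theorem," *Ann. Math. Statist.*, vol. 32, no. 2, pp. 506–523, 1961.

[7] L. H. Y. Chen and G. Poly, "Stein's method, Malliavin calculus, Dirichlet forms and the fourth moment theorem," arXiv:1404.4784, 2014.

[8] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory Probab. Appl.*, vol. 25, no. 4, pp. 790–809, 1980.

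[9] S.-T. Ho and L. H. Y. Chen, "An $L_p$ bound for the remainder in a combinatorial central limit theorem," *Ann. Probab.*, vol. 6, no. 2, pp. 231–249, 1978.

[10] E. Bolthausen, "An estimate of the remainder in a combinatorial central limit theorem," *Z. Wahrsch. Verw. Gebiete*, vol. 66, pp. 379–386, 1984.

[11] L. H. Y. Chen and A. Röllin, "Stein couplings for normal approximation," arXiv:1003.6039, 2010.

[12] L. Goldstein, "Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing," arXiv:math/0511510, 2005.

[13] A. D. Barbour and S. Janson, "A functional combinatorial central limit theorem," *Electron. J. Probab.*, vol. 14, pp. 2352–2370, 2009. Numbering follows arXiv:0907.0347.

[14] B. Roos, "On the accuracy in a combinatorial central limit theorem: The characteristic function method," arXiv:2004.11739, 2020.

[15] G. Strang, "The discrete cosine transform," *SIAM Rev.*, vol. 41, no. 1, pp. 135–147, 1999.

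[16] P. Billingsley, *Probability and Measure*, 3rd ed. New York, NY, USA: Wiley, 1995.
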